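# Dynamic Token Selection is Efficiently Learnable at the Optimal Rate Only Above a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers and state space models (SSMs) have been compared by their convergence rates on piecewise $\gamma$-smooth functions, which rank the tokens by an unknown importance function and then apply a smooth map. These rates concern exact empirical risk minimization. In this paper, we ask which rate remains when the estimator has to be computed efficiently. Under mixed smoothness, we find three regimes, separated by explicit thresholds. In the first, a polynomial-time estimator attains the optimal rate, with no dependence on the sequence length. In the second, the efficient rate is $n^{-1/2+o(1)}$, although the statistical rate can be arbitrarily close to $1/n$. In the third, it is slower than every power of $n$, and we determine its order. Each upper bound is matched by a lower bound for statistical query algorithms. The last one is matched for all polynomial-time algorithms if noisy parity is subexponentially hard.

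## 1 Introduction

Sequence models such as Transformers and SSMs decide from the input which tokens to use. To study this ability, Takakura & Suzuki (2023) introduced *piecewise $\gamma$-smooth functions*. An importance function $\mu$ ranks $V$ tokens, and a smooth function $f$ is applied to the sorted sequence. They obtained the rate $n^{-2a^\dagger/(2a^\dagger+1)}$ for Transformers, up to logarithmic factors, where $a^\dagger$ is the smoothness of $f$. Nishikawa & Suzuki (2025) state the same rate for SSMs combined with fully connected networks, with a factor $\log^{13}V$. They conclude that the two architectures are comparable in dynamic token selection.

Both papers analyze a global minimizer of a nonconvex loss, and both leave optimization aside. In this function class, the difficulty may go beyond any one optimizer. The learner never observes which tokens were selected, and the token of rank $j$ depends on how $\mu$ scores all the others. We therefore ask:

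<p align="center"><i>Can any efficient algorithm learn dynamic token selection at the rate stated for Transformers and SSMs?</i></p>

The answer depends on three parameters that do not affect the statistical exponent. The token of rank $j$ has influence at most $2^{-\Omega(j^\alpha)}$, its importance exceeds that of the next token by $\Omega(j^{-\beta})$, and $\mu$ has smoothness $b^\dagger$. Set
$$\rho:=\frac{\beta}{1+b^\dagger},\qquad \kappa:=\min\{1,\rho\}.$$
The statistical rate is the same in all three rows below, but the efficient rate is not.

| Regime | Mean squared error of efficient estimation |
|---|---|
| $\alpha>\rho$ | $n^{-2a^\dagger/(2a^\dagger+1)}\,\mathrm{polylog}\,n$ |
| $1<\alpha<\rho$ | $n^{-1/2+o(1)}$ |
| $\alpha<\kappa$ | $\exp\big(-(\log n)^{\alpha/\kappa+o(1)}\big)$ |

For example, let $a^\dagger=b^\dagger=2$ and $\beta=6$. The efficient rates for $\alpha=3$, $3/2$ and $1/2$ are about $n^{-4/5}$, $n^{-1/2}$ and $e^{-\sqrt{\log n}}$.

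Our contributions are the following:

1. We construct estimators that attain the three rates in time $O(n^2V)$, with error bounds independent of $V$ (Section 3.1).
2. As the main tool, we show that a coarse approximation of $\mu$ turns *exact* token selection into a low-degree polynomial of a fixed SSM-type state (Section 3.2).
3. We prove matching statistical query lower bounds in the second and third regimes. In the third, we also give a reduction from noisy parity (Section 4).

**Other related works.** The $\gamma$-smooth class is due to Okumoto & Suzuki (2022). Computational questions have been studied for parametric attention models. Wang et al. (2024) analyze gradient descent on a selection task whose index set is part of the input. Chen & Li (2024) give an algorithm for multi-head attention and lower bounds in the number of heads. Bhattamishra et al. (2026) learn attention from queries. We know of no earlier efficient estimator or computational lower bound for the piecewise $\gamma$-smooth class.

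Several of our tools are classical. Our greedy estimator adapts the decision list algorithm of Rivest (1987) to noisy nonparametric leaves; see Kearns & Schapire (1994) for probabilistic leaves. The lower bounds use the hardness of parity (Kearns, 1998) and the average correlation method that Feldman et al. (2017) developed for planted bicliques. Diakonikolas et al. (2023) found a quadratic gap, similar to that of our second regime, for biased halfspaces with label noise.

**Notations.** Let $[l]=\{1,\dots,l\}$. Logarithms have base 2, and $\ell:=\log n$. For an array $s=(s_{kj})$, let $s_j$ be its $j$-th column and $|s|$ the sum of its entries. Constants, including those hidden in $\lesssim$, $O(\cdot)$ and $o(\cdot)$, never depend on $n$, $V$ or the instance.

## 2 The Definition of the Estimation Problem

### 2.1 Problem setting

An input $X=[\dots,x_{-1},x_0]$ has tokens in $[0,1]^d$ and an unknown distribution $P_X$. We observe $n$ independent copies of $(X,Y)$, where
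$$Y=F^\circ(X)+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2)\ \text{independent of }X.$$
The risk of an estimator is $\mathcal R(\hat F,F^\circ):=\mathbb E\|\hat F-F^\circ\|_{2,P_X}^2$.

Running time covers both training and one prediction. For upper bounds, we count arithmetic operations, comparisons and evaluations of $\sin$ and $\cos$.

### 2.2 Piecewise $\gamma$-smooth function class

**Frequency blocks.** For $u\in\mathbb Z$, let $\psi_u(x)$ be $\sqrt2\cos(2\pi ux)$, $1$ or $\sqrt2\sin(2\pi ux)$ when $u$ is negative, zero or positive, respectively. For a finitely supported integer array $u$, let $\psi_u$ be the product over the coordinates. For a finitely supported array $s$ of nonnegative integers, the set
$$U_s:=\{u:\lfloor2^{s_{kj}-1}\rfloor\le|u_{kj}|<2^{s_{kj}}\text{ for all }k,j\}$$
has $2^{|s|}$ elements. Let $\delta_s(f)$ be the part of the Fourier series of $f$ with frequencies in $U_s$. We identify a function with the sum of these blocks.

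**Ranking.** The *context* of $x_{-t}$ is $X_{-t}:=[\dots,x_{-t-1},x_{-t}]$. Its coordinate $(k,j)$, for $j\ge1$, is entry $k$ of the $j$-th token from the end. The importance of $x_{-t}$ is $\mu(X_{-t})$. Let $\pi(1),\dots,\pi(V)$ list the last $V$ positions in decreasing order of importance, and put $\Pi(X):=[x_{\pi(1)},\dots,x_{\pi(V)}]$.

Fix constants $\alpha,c_0,\sigma>0$, $\beta>1$, $c\in(0,1]$, $a^\dagger,b^\dagger,R\ge1$ and $p\in[2,\infty]$.

**Assumption 2.1.** *We have $F^\circ=f\circ\Pi$, $|F^\circ|\le R$ and $|\mu|\le1$. There are arrays $a,b$ for which the following hold.*

*(i) $\|\delta_s(f)\circ\Pi\|_{p,P_X}\le2^{-\langle a,s\rangle}$ for all $s$, and $a_{kj}\ge\max\{a^\dagger,c_0j^\alpha\}$.*

*(ii) $\|\delta_s(\mu)\|_\infty\le2^{-\langle b,s\rangle}$ for all $s$, and $b_{kj}\ge\max\{b^\dagger,c_0\log j\}$. The $l$-th smallest entry of $b$ is at least $l^\alpha$.*

*(iii) Almost surely, $\mu(X_{\pi(j)})-\mu(X_{\pi(j+1)})\ge cj^{-\beta}$ for all $j<V$.*

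The estimators know the constants, but not $f$, $\mu$, $a$, $b$ or $P_X$.

**Remark 2.2.** This is the mixed smoothness setting of Nishikawa & Suzuki (2025, Section 4), with the ranks reindexed. The block bounds follow from membership in the unit balls used there, for every summability index $\theta$. For $\mu$ we take $p=\infty$, as Takakura & Suzuki (2023) do, with the supremum over the whole cube. The restriction $\beta>1$ is needed for long sequences, since otherwise (iii) and $|\mu|\le1$ bound $V$ by a constant.

## 3 Polynomial-Time Estimators

### 3.1 Convergence rates

We first record the rate available without a polynomial time limit. We prove it directly, so our results do not rely on the network constructions of the earlier papers.

**Theorem 3.1.** *Under Assumption 2.1, an estimator with running time $V\exp(\ell^{O(1)})$ satisfies*
$$\mathcal R(\hat F,F^\circ)\lesssim n^{-\frac{2a^\dagger}{2a^\dagger+1}}\,\ell^{O(1)}.\tag{1}$$

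The exponent is already optimal when the ranking is fixed and $F^\circ$ depends on one uniformly distributed entry of the top token (Stone, 1982). It is at least $2/3$, since $a^\dagger\ge1$.

**Theorem 3.2.** *Under Assumption 2.1, each of the following bounds is attained in time $O(n^2V)$.*

*(i) If $\alpha>\rho$, the bound (1).*

*(ii) If $\alpha>1$, the bound $\mathcal R(\hat F,F^\circ)\lesssim n^{-1/2+\eta}$, for any fixed $\eta>0$.*

*(iii) If $\alpha<\kappa$ and $p=\infty$, the bound $\mathcal R(\hat F,F^\circ)\lesssim\exp(-\ell^\nu)$, for any fixed $\nu\in(0,\alpha/\kappa)$.*

Both theorems are proved in Appendix C, using two estimators. The first tries all coarse approximations of $\mu$ and runs a linear regression for each. The second builds a decision list whose rules are possible tuples of top-ranked tokens.

### 3.2 A fixed state and a polynomial readout select important tokens

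Let $\mathcal B$ be a finite partition of the contexts into boxes. We call it *$\omega$-fine* if $\mu$ varies by at most $\omega$ on each box. For $B\in\mathcal B$, define
$$N_B:=\sum_{t=0}^{V-1}\mathbf 1[X_{-t}\in B],\qquad \bar x_B:=\frac1{\max\{N_B,1\}}\sum_{t=0}^{V-1}\mathbf 1[X_{-t}\in B]\,x_{-t}.$$
Our estimators read the sequence only through these sums. They are the output of one SSM layer with a constant filter, applied to fixed local features.

Let $B_j$ be the box containing the context of the token of rank $j$. Fix a point $z_B$ in each box. Given a candidate $\tilde\mu$, sort the tokens by the values $\tilde\mu(z_B)$ of their boxes, in decreasing order, breaking ties by a fixed order of the boxes. Let $\tilde B_j$ be the box of the $j$-th token in this order. It can be computed from $N=(N_B)_B$.

**Lemma 3.3 (Exact selection from coarse importance).** *Let $r\le V$, let $\mathcal B$ be $(cr^{-\beta}/8)$-fine, and let $\|\tilde\mu-\mu\|_\infty\le h$. For every $j\le r$, the following hold almost surely.*

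*(a) $N_{B_j}=1$, and hence $x_{\pi(j)}=\bar x_{B_j}$.*

*(b) If $4hj^\beta\le c$, then $B_j=\tilde B_j$.*

*(c) Otherwise, there are polynomials $q_{B',B}$ of degree at most $24hj^\beta/c$, not depending on $X$, such that $\mathbf 1[B_j=B]=q_{\tilde B_j,B}(N)$ for every box $B$.*

The proof is in Appendix B. Arbitrarily many tokens may have importance within $h$ of the token of rank $j$. The degree depends only on how many gaps of size $cj^{-\beta}$ fit into that interval.

The lemma explains the threshold $\rho$. In polynomial time we can enumerate $\mu$ to precision $h\approx\ell^{-b^\dagger}$. Ranks up to $r\approx\ell^{1/\alpha}$ matter, and we can afford polynomials of degree slightly below $\ell$. The condition $hr^\beta\ll\ell$ is then $\alpha>\rho$.

## 4 Computational Lower Bounds

In this section $d\ge3$ and $c\le c_*$, where $c_*>0$ depends only on the other constants. Some upper bound on $c$ may be needed for the class to be nonempty at large $V$.

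### 4.1 Statistical query estimators

A *statistical query (SQ) estimator* with sample size $n$ uses the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). It submits a function $\phi(X,Y)\in[0,1]$ with mean $e$. It receives an arbitrary number within
$$\max\big\{1/n,\sqrt{e(1-e)/n}\big\}$$
of $e$, which is the order of the sampling error.

The estimator may make $n^C$ adaptive queries, for any fixed $C$. It may also use randomness and unlimited computation, and it may know $P_X$. This model covers gradient methods on any polynomial-size architecture, run for polynomially many steps, if the clipped gradient coordinates are known only to this accuracy.

**Theorem 4.1.** *Fix $C,\eta>0$ and $\nu>\alpha/\kappa$. Let $n$ be sufficiently large and $V\ge\ell^{2+1/\rho}$. For every SQ estimator, there are an instance satisfying Assumption 2.1 and a valid oracle such that:*

*(i) if $\alpha<\rho$, then $\mathcal R(\hat F,F^\circ)\ge n^{-1/2-\eta}$;*

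*(ii) if $\alpha<\kappa$, then $\mathcal R(\hat F,F^\circ)\ge\exp(-\ell^\nu)$.*

These bounds match parts (ii) and (iii) of Theorem 3.2, which gives the table in Section 1.

### 4.2 General polynomial-time estimators

In *learning parity with noise* (LPN), one observes uniform $z\in\{0,1\}^m$ with the label $\chi_A(z):=(-1)^{\sum_{i\in A}z_i}$, flipped with probability $1/4$. The algorithm of Blum et al. (2003) recovers $A$ in time $2^{O(m/\log m)}$. The *subexponential LPN hypothesis* says that, for every $\theta<1$, no algorithm with time $2^{m^\theta}$ recovers every $A$ with probability $2/3$ for all large $m$.

In the next theorem the constants are rational. An estimator is an ordinary randomized algorithm that reads its real inputs to polynomially many bits.

**Theorem 4.2.** *Assume the subexponential LPN hypothesis. Let $\alpha<\kappa$ and $\nu>\alpha/\kappa$. No estimator with time $\mathrm{poly}(n,V)$ has risk $O(\exp(-\ell^\nu))$ uniformly over Assumption 2.1, even for $V\le\mathrm{polylog}\,n$.*

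In particular, no efficient training procedure gives Transformers or SSMs a polynomial rate in this regime. Both theorems are proved in Appendix E.

### 4.3 A single rank counts a hidden set

The lower bounds come from one construction. The importance function lifts a hidden set of tokens, and each lifted token pushes a row of markers down by one rank.

**Lemma 4.3 (Counting by token selection).** *Let $m\ge1$ and $0\le w\le m$. Let $G:\{0,\dots,m\}\to[-1,1]$ vanish above $w$. There is an integer $r_1\asymp m^{1/\rho}\log^{1/\beta}(2m)+w$ such that, for $V\ge r_1+m$, the following objects exist:*

- *an injective map $z\mapsto X(z)$ on $\{0,1\}^m$;*
- *one function $f$, and importance functions $\mu_A$ for $A\subseteq[m]$;*
- *an amplitude $\lambda$ with $\log(1/\lambda)\asymp r_1^\alpha$.*

*For uniform $z$, every pair $(f,\mu_A)$ satisfies Assumption 2.1, and its target is*
$$F_A(X(z))=\lambda\,G\Big(\sum_{i\in A}z_i\Big).$$

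The proof is in Appendix D. Neither $P_X$ nor $f$ depends on $A$, and $f$ is a single cosine of the token of rank $r_1$. Hence all the difficulty lies in learning which token to select.

## 5 Conclusion

We determined how fast piecewise $\gamma$-smooth functions with mixed smoothness can be estimated efficiently, away from the boundaries between regimes. The rate used to compare Transformers with SSMs is attainable in polynomial time when $\alpha>\beta/(1+b^\dagger)$. Below this threshold, no SQ estimator attains it. The exponent drops to $1/2$ if $\alpha>1$, and to zero if $\alpha<1$.

**Limitations and future work.** We do not settle the boundaries $\alpha=\rho$ and $\alpha=1<\rho$, or anisotropic smoothness. In the middle regime, the lower bound is for SQ estimators only. Our hard input distributions are finitely supported and not shift-invariant, so additional assumptions on $P_X$ might permit better rates. Finally, our estimators are based on least squares. Whether gradient descent on an SSM attains the same rates remains open.

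# Appendix

## A Auxiliary Lemmas

The first lemma discretizes the importance function.

**Lemma A.1.** *Let $\omega,h\in(0,1/2]$ and fix $\zeta\in(0,b^\dagger)$.*

*(a) There is an explicit list of partitions into at most $K$ boxes such that, for each admissible $\mu$, one of them is $\omega$-fine. Both $K$ and the length of the list are $\exp(O(\log^{1+1/\alpha}(1/\omega)))$.*

*(b) There is an explicit set $\mathcal M_h$ of trigonometric polynomials, each with $h^{-O(1)}$ terms, that approximates every admissible $\mu$ uniformly to within $h$. It satisfies $\log|\mathcal M_h|=o(h^{-1/\zeta})$ as $h\to0$.*

*Proof.* For $\eta\in(0,1)$, Assumption 2.1(ii) gives
$$\sum_s2^{-\eta\langle b,s\rangle}\le Z_\eta:=\prod_{l\ge1}(1-2^{-\eta l^\alpha})^{-1}<\infty.$$
Let $\mu^t:=\sum_{\langle b,s\rangle\le t}\delta_s(\mu)$. Then $\|\mu-\mu^t\|_\infty\le Z_\eta2^{-(1-\eta)t}$.

This sum has at most $Z_\eta2^{\eta t}$ blocks, each with $|s|\le t/b^\dagger$. Thus $\mu^t$ is a sum of at most $L_t:=Z_\eta2^{(\eta+1/b^\dagger)t}$ complex exponentials. Their coefficients have modulus at most 1, and their frequencies satisfy $\|u\|_1\le2^t$. Only coordinates with $b_{kj}\le t$ occur. There are at most $t^{1/\alpha}$ of these, and all have $j\le2^{t/c_0}$.

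For (a), take $\eta=1/2$ and $t=2\log(4Z_\eta/\omega)$. Then $\|\mu-\mu^t\|_\infty\le\omega/4$, and $\mu^t$ is $2^{O(t)}$-Lipschitz in the maximum norm. For each set of at most $t^{1/\alpha}$ coordinates with $j\le2^{t/c_0}$, cut each of them into $2^{O(t)}$ equal intervals. For the correct set, $\mu^t$ varies by at most $\omega/2$ on each box. The two counts follow.

For (b), take $t=(1-\eta)^{-1}\log(2Z_\eta/h)$ and round each coefficient to within $h/(2L_t)$. A rounded term is described by $\mathrm{poly}(t)$ bits. Let $\mathcal M_h$ consist of the real parts of all sums of at most $L_t$ such terms. Then
$$\log|\mathcal M_h|\lesssim h^{-(\eta+1/b^\dagger)/(1-\eta)}\,\mathrm{poly}(t),$$
and a sufficiently small $\eta$ gives the claim. ∎

Next we truncate $f$. Let $j_0$ be the least positive integer with $c_0j_0^\alpha\ge8a^\dagger$. Put $a'_j:=a^\dagger$ for $j<j_0$, and $a'_j:=c_0j^\alpha/2$ otherwise. For $T\ge1$, define
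$$\mathcal I_T:=\Big\{s:\sum_{j\le V}a'_j|s_j|\le T\Big\},\qquad F_T:=\sum_{s\in\mathcal I_T}\delta_s(f)\circ\Pi.$$
Since $a'_j\ge c_0j^\alpha/8$, every $s\in\mathcal I_T$ satisfies
$$\sum_{j:s_j\ne0}j^\alpha\le8T/c_0.\tag{2}$$
Hence $F_T$ depends only on the ranks up to $r:=\min\{V,\lceil(8T/c_0)^{1/\alpha}\rceil\}$.

**Lemma A.2.** *For a constant $C$, we have $\|F^\circ-F_T\|_{p,P_X}\le\epsilon_T:=CT^{dj_0}2^{-T}$ and*
$$\sum_{s\in\mathcal I_T}2^{|s|}\prod_{j\ge j_0:\,s_j\ne0}2^{a'_j/(2a^\dagger)}\le P_T:=CT^{dj_0}2^{T/a^\dagger}.\tag{3}$$

*Proof.* The error is at most $\sum_{s\notin\mathcal I_T}2^{-\langle a,s\rangle}$. Multiply each term by $2^{(1-1/T)(\sum_ja'_j|s_j|-T)}\ge1$ and sum over all $s$. The resulting geometric series are bounded by
$$2^{1-T}(1-2^{-a^\dagger/T})^{-dj_0}\prod_{j\ge j_0}(1-2^{-a'_j})^{-d}\lesssim T^{dj_0}2^{-T}.$$

For (3), multiply each term by $2^{(1+1/T)(T-\sum_ja'_j|s_j|)/a^\dagger}\ge1$. A unit of $s_{kj}$ then contributes at most $-1/T$ to the exponent if $j<j_0$. If $j\ge j_0$, it contributes at most $1-a'_j/(2a^\dagger)\le-a'_j/(4a^\dagger)$. The sum is therefore at most
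$$2^{(T+1)/a^\dagger}(1-2^{-1/T})^{-dj_0}\prod_{j\ge j_0}(1-2^{-a'_j/(4a^\dagger)})^{-d}\lesssim T^{dj_0}2^{T/a^\dagger}.\qquad∎$$

We also use two standard facts about regression.

**Lemma A.3 (Theorem 11.3 of Györfi et al., 2002).** *Suppose that the regression function $F$ is bounded by $R$ and the conditional variance is at most $\sigma^2$. Fit least squares on $n'$ samples over a linear space $\mathcal H$ of dimension at most $P$, and clip the result to $[-R,R]$. Then, for a universal constant $C$,*
$$\mathbb E\|\hat F-F\|_{2,P_X}^2\le8\inf_{H\in\mathcal H}\|H-F\|_{2,P_X}^2+C\max\{\sigma^2,R^2\}\frac{P(1+\log n')}{n'}.$$

The cited theorem has Euclidean inputs and no condition on their distribution. It applies here because our input space is Borel isomorphic to a subset of $\mathbb R$.

**Lemma A.4.** *Let $F_1,\dots,F_M$ be bounded by $R$, and let $\hat k$ minimize the squared loss on $n'$ fresh samples. With $e_k:=\|F_k-F^\circ\|_{2,P_X}^2$, we have $\mathbb Ee_{\hat k}\le4\min_ke_k+O(\log(2M)/n')$.*

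*Proof.* Put $D=F_k-F^\circ$. Let $\bar Z_k$ be the empirical mean of the excess loss $Z=D^2-2\xi D$. For $t=\min\{1/(4\sigma^2),1/(2R^2)\}$,
$$\mathbb E[e^{-tZ}\mid X]=e^{-tD^2+2t^2\sigma^2D^2}\le e^{-tD^2/2}\le1-tD^2/4.$$
Thus $\mathbb E\exp(tn'(e_k/4-\bar Z_k))\le1$. Jensen's inequality gives $\mathbb E\max_k(e_k/4-\bar Z_k)\le\ln M/(tn')$. Finally, $\mathbb E\bar Z_{\hat k}\le\min_ke_k$. ∎

## B Proof of Lemma 3.3

Call $\mu_B:=\mu(z_B)$ the *score* of the tokens in $B$, and put $g:=cj^{-\beta}/2$. A score differs from the true importance by at most $cr^{-\beta}/8$. Assumption 2.1(iii) therefore gives
$$\mu_{B_i}-\mu_{B_{i'}}\ge ci^{-\beta}-cr^{-\beta}/4>g\qquad(i\le j,\ i'>i).\tag{4}$$
So each of the first $j$ tokens is alone in its box, which proves (a).

If $2h\le g$, the differences in (4) remain positive when $\tilde\mu$ replaces $\mu$. This proves (b).

For (c), let $w:=\lceil2h/g\rceil+1\le12hj^\beta/c$. Fix $B'$ and restrict to inputs with $\tilde B_j=B'$. For $0\le l\le w$, define
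$$y_l:=\tilde\mu(z_{B'})+h-lg,\qquad M_l:=\sum_{B:\,\mu_B>y_l}N_B.$$
Each $M_l$ is a fixed linear function of $N$.

Changing all scores by at most $h$ changes the $j$-th largest by at most $h$. Hence $y_0\ge\mu_{B_j}>y_w$, so $M_0\le j-1$ and $M_w\ge j$. We claim that
$$M_{l-1}\le j-1\quad\Longrightarrow\quad\Delta_l:=M_l-M_{l-1}\in\{0,1\}.\tag{5}$$
Indeed, by (4), the tokens counted by $M_{l-1}$ have ranks $1,\dots,M_{l-1}$. The next token has rank at most $j$ and score at most $y_{l-1}$. All later tokens then have scores below $y_{l-1}-g=y_l$.

By (5) and $M_w\ge j$, the count $M_0$ lies in $\{j-w,\dots,j-1\}$. Lagrange interpolation expresses each $\mathbf 1[M_0=i]$ as a polynomial of degree at most $w-1$. For every integer $i\le j-1$, (5) also gives
$$\mathbf 1[M_l=i]=\mathbf 1[M_{l-1}=i](1-\Delta_l)+\mathbf 1[M_{l-1}=i-1]\Delta_l.$$
When $M_{l-1}\ge j$, both sides vanish, however large $\Delta_l$ is. By induction, $\mathbf 1[M_l=i]$ is a polynomial in $N$ of degree at most $w-1+l$.

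Now fix $B$. If $\mu_B\notin(y_w,y_0]$, take $q_{B',B}=0$. Otherwise $\mu_B\in(y_l,y_{l-1}]$ for one $l\in[w]$, and (4) and (5) give
$$\mathbf 1[B_j=B]=\mathbf 1[M_{l-1}=j-1]\,N_B.$$
The right-hand side has degree at most $2w$. ∎

## C Proof of Theorems 3.1 and 3.2

We may assume that $n$ is large. Given $T$, take $r$ as in Appendix A, and take the partitions of Lemma A.1(a) with $\omega=cr^{-\beta}/8$. We always have $T\le\ell$. Thus $K$ and the number of partitions are both $\exp((\log\ell)^{O(1)})=n^{o(1)}$.

Each estimator fits its candidates on half of the sample. It then selects one on the other half, using Lemma A.4.

### C.1 Polynomial regression on the state

A candidate is a partition together with some $\tilde\mu\in\mathcal M_h$. To a rank $j\le r$ and a function $\psi$ of one token, we associate a list of features.

- If $4hj^\beta\le c$, the only feature is $\psi(\bar x_{\tilde B_j})$.
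- Otherwise, the features are $\mathbf 1[\tilde B_j=B']\,q(N)\,\psi(\bar x_B)$. Here $B',B$ range over the boxes, and $q$ over the monomials of degree at most $24hj^\beta/c$.

The length $\Omega_j$ of the list is 1 in the first case, and at most $K^2(K+1)^{24hj^\beta/c}$ in the second. In both cases,
$$\log\Omega_j\lesssim hj^\beta\log(2K).\tag{6}$$

For each $s\in\mathcal I_T$ and $u\in U_s$, form all products that use one feature of $(j,\psi_{u_j})$ for each $j$ with $s_j\ne0$. Their number is
$$P=\sum_{s\in\mathcal I_T}2^{|s|}\prod_{j:s_j\ne0}\Omega_j.$$
We run clipped least squares on their span.

Some candidate satisfies the hypotheses of Lemma 3.3. For this candidate, $\psi(x_{\pi(j)})$ is almost surely a fixed linear combination of the features of $(j,\psi)$. Hence the span contains $F_T$. Lemmas A.2–A.4 give
$$\mathcal R(\hat F,F^\circ)\lesssim\epsilon_T^2+\frac{P\ell+\log|\mathcal M_h|}{n}.\tag{7}$$

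**Theorem 3.1.** Take $T=\frac{a^\dagger}{2a^\dagger+1}\ell$ and $h=cr^{-\beta}/4$. Then every $\Omega_j$ equals 1, so $P\le P_T$. Also $\log|\mathcal M_h|\le\ell^{O(1)}$. Thus (7) gives (1), within the stated time.

**Theorem 3.2(i).** Use the same $T$. Since $\alpha>\rho$, there is $\zeta\in(0,b^\dagger)$ with $\zeta>\beta/\alpha-1$. Take $h=\ell^{-\zeta}$, so that $|\mathcal M_h|=n^{o(1)}$.

For large $n$, we have $\Omega_j=1$ when $j<j_0$. By (6) and $r\lesssim\ell^{1/\alpha}$,
$$\max_{j\le r}\frac{\log\Omega_j}{j^\alpha}\lesssim\ell^{-\zeta+\max\{\beta/\alpha-1,\,0\}}\log(2K)=o(1).$$
Hence $\Omega_j\le2^{a'_j/(2a^\dagger)}$ for $j\ge j_0$, and (3) gives $P\le P_T$. Again (7) gives (1).

**Theorem 3.2(iii) for $\rho\le1$.** Here $\kappa=\rho$. Take $T=\ell^\nu$. Since $\nu<\alpha/\rho$, there is $\zeta\in(0,b^\dagger)$ with $\nu\beta/\alpha<1+\zeta$. Take $h=\ell^{-\zeta}$, so that $|\mathcal M_h|=n^{o(1)}$.

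We have $\alpha<\beta$. For $s\in\mathcal I_T$, (2) and (6) give
$$\sum_{j:s_j\ne0}\log\Omega_j\lesssim hr^{\beta-\alpha}T\log(2K)\le\ell^{\nu\beta/\alpha-\zeta+o(1)}=o(\ell).$$
Also $P_T=n^{o(1)}$, because $\nu<1$. So $P=n^{o(1)}$, and (7) is at most $\ell^{O(1)}4^{-T}+n^{-1+o(1)}\lesssim e^{-T}$.

### C.2 A greedy list of selection rules

Fix a partition. A *rule* is a tuple $\tau=(\tau_1,\dots,\tau_r)$ of distinct boxes. It *fires* if $N_{\tau_1}=\dots=N_{\tau_r}=1$. There are at most $Q:=K^r$ rules.

The algorithm chooses one unused rule per round, until none remain. Each round uses two fresh batches of size $n':=\lfloor n/(4Q)\rfloor$ and proceeds as follows.

1. For each unused $\tau$, let $E_\tau$ be the event that $\tau$ fires and no previously chosen rule fires.
2. On the first batch, regress $Y\mathbf 1_{E_\tau}$ on the functions $\mathbf 1_{E_\tau}\psi_u(\bar x_{\tau_1},\dots,\bar x_{\tau_r})$, for $u\in U_s$ and $s\in\mathcal I_T$. Let $\hat g_\tau$ be the clipped fit.
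3. On the second batch, compute the mean $\hat L_\tau$ of $\mathbf 1_{E_\tau}\{(Y-\hat g_\tau)^2-\sigma^2-8\epsilon_T^2\}$. Choose the rule $\hat\tau$ that minimizes it.

The candidate for this partition is the sum of the chosen functions $\hat g_{\hat\tau}$.

We analyze an $\omega$-fine partition. Order the rules by their score vectors $(\mu_{\tau_1},\dots,\mu_{\tau_r})$, in decreasing lexicographic order, with ties broken arbitrarily. The tuple $(B_1,\dots,B_r)$ fires by Lemma 3.3(a). By (4), it is the first rule in this order that fires.

Condition on the earlier rounds, and let $\tau^*$ be the first unused rule in this order. All rules before it have been chosen. Thus $\tau^*=(B_1,\dots,B_r)$ almost surely on $E_{\tau^*}$, and the regression space for $\tau^*$ contains $\mathbf 1_{E_{\tau^*}}F_T$.

Given the first batch, $\hat L_\tau$ has variance $O(1/n')$ and mean
$$L_\tau:=\|\hat g_\tau-\mathbf 1_{E_\tau}F^\circ\|_{2,P_X}^2-8\epsilon_T^2P_X(E_\tau).$$
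Put $\Gamma:=\mathbb E\max\{|F^\circ-F_T|^2-\epsilon_T^2,0\}$. Lemma A.3 gives $\mathbb EL_{\tau^*}\le8\Gamma+O(P_T\ell/n')$. Moreover,
$$\mathbb E[L_{\hat\tau}-L_{\tau^*}]\le2\,\mathbb E\max_\tau|\hat L_\tau-L_\tau|\lesssim\sqrt{Q/n'}.$$
The chosen events partition the input space up to a null set. Summing over the rounds and then selecting the partition, we obtain
$$\mathcal R(\hat F,F^\circ)\lesssim\epsilon_T^2+Q\Gamma+Q^2\Big(\frac{P_T\ell}{n}+\frac1{\sqrt n}\Big).\tag{8}$$

**Theorem 3.2(ii).** Take $T=\ell/4$. Since $\alpha>1$, we have $\log Q\le\ell^{1/\alpha+o(1)}=o(\ell)$. Also $\Gamma\le\epsilon_T^2=n^{-1/2+o(1)}$ and $P_T\le n^{1/4+o(1)}$. Thus (8) is $n^{-1/2+o(1)}$.

**Theorem 3.2(iii) for $\rho>1$.** Here $\nu<\alpha<1$. Take $T=\ell^\nu$. Then $Q$ and $P_T$ are $n^{o(1)}$, and $\Gamma=0$ because $p=\infty$. Thus (8) is at most $\ell^{O(1)}4^{-T}+n^{-1/2+o(1)}\lesssim e^{-T}$.

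**Running time.** In every case of Theorem 3.2, computing all the states takes time $n^{1+o(1)}V$. There are $n^{o(1)}$ regressions, each with at most $n^{1/3+o(1)}$ features. They take total time $n^{5/3+o(1)}$. Both terms are $O(n^2V)$. ∎

## D Proof of Lemma 4.3

**Smoothness parameters.** Set $a_{11}=a^\dagger$ and $b_{11}=b^\dagger$. For all other coordinates, set $a_{kj}=b_{kj}=C_1(dj+k)^\alpha$. A sufficiently large constant $C_1$ meets all conditions on the arrays. Define
$$h_0:=2^{-b_{21}-1},\qquad c_*:=\frac{h_0}{1+\sum_{l\ge1}l^{-\beta}}.$$
For a constant $C_2\ge1$ specified below, let $r_0$ be the least positive integer with
$$r_0^\beta\ge2C_2(3m+1)m^{b^\dagger}\log(2m).$$
Put $r_1:=r_0+w+1$, $g:=cr_0^{-\beta}$ and $H:=(2m+1)g$. Then $r_1$ has the stated order, and $(3m+1)g\le c$.

**The importance function.** The normalized Fejér kernel
$$\Phi(x):=\frac{\sin^2(\pi(m+1)x)}{(m+1)^2\sin^2(\pi x)}$$
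is a nonnegative trigonometric polynomial of degree $m$. It equals 1 at zero and vanishes at $i/(m+1)$ for $i\in[m]$. Its $m+1$ translates by multiples of $1/(m+1)$ sum to 1. Define
$$v_A(x):=H\sum_{i\in A}\Phi\Big(x-\frac i{m+1}\Big).$$
Then $0\le v_A\le H$, $v_A(0)=0$, and $v_A(i/(m+1))=H\mathbf 1[i\in A]$.

Each $\delta_s(v_A)$ is a difference of Fourier partial sums, and it vanishes unless $2^s\le2m$. The logarithmic bound on the $L^1$ norm of the Dirichlet kernel gives, for a suitable $C_2$,
$$\sum_s2^{b^\dagger s}\|\delta_s(v_A)\|_\infty\le C_2Hm^{b^\dagger}\log(2m)\le\tfrac12.$$
For a context whose last token has entries $x^{(1)},\dots,x^{(d)}$, set
$$\mu_A:=v_A(x^{(1)})+h_0\cos(2\pi x^{(2)}).$$
Then $\sum_s2^{\langle b,s\rangle}\|\delta_s(\mu_A)\|_\infty\le1$. This gives $|\mu_A|\le1$ and Assumption 2.1(ii).

**The input.** We specify a token by its *address* $x^{(1)}$, its *base* $h_0\cos(2\pi x^{(2)})$ and its *label* $\cos(2\pi x^{(3)})$. The last $V$ tokens of $X(z)$ are the following, in a fixed order. All other entries of $X(z)$ are zero.

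| Token | Address | Base | Label |
|---|---|---|---|
| guard $i\in[r_0]$ | $0$ | $(3m+1)g+c\sum_{l=i}^{r_0}l^{-\beta}$ | $0$ |
| marker $k\in\{0,\dots,w\}$ | $0$ | $(m+1+k)g$ | $G(k)$ |
| data token $i\in[m]$ | $z_i\,i/(m+1)$ | $ig$ | $0$ |
| filler $i$, for $r_1+m<i\le V$ | $0$ | $-c\sum_{l<i}l^{-\beta}$ | $0$ |

All bases lie in $[-h_0,h_0]$ because $c\le c_*$, so these tokens exist.

Data token $i$ is lifted by $H$ exactly when $i\in A$ and $z_i=1$. Every other token has importance equal to its base. The ranking is therefore guards, lifted data tokens, markers, remaining data tokens, fillers.

Guard $i$ and filler $i$ have rank $i$, and they exceed the next token by at least $ci^{-\beta}$. The markers and data tokens have rank indices greater than $r_0$. Their importances are distinct positive multiples of $g=cr_0^{-\beta}$, while the fillers have negative importance. Hence Assumption 2.1(iii) holds for every $z$ and $A$.

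**The target.** Let $\lambda:=2^{-a_{3,r_1}}$, and let $f$ be $\lambda$ times the label of the token of rank $r_1$. This function has a single block, so it satisfies Assumption 2.1(i). Also $|f|\le1\le R$.

Put $t=\sum_{i\in A}z_i$. Marker $k$ has rank $r_1+t-k$. Thus rank $r_1$ belongs to marker $t$ if $t\le w$, and to a lifted data token otherwise. In both cases the label is $G(t)$. ∎

## E Proof of Theorems 4.1 and 4.2

### E.1 Preparation

We use the average correlation argument of Feldman et al. (2017) in the following form.

**Lemma E.1.** *Let $(P_A)_{A\in\mathcal A}$ be finitely many laws of $(X,Y)$ with a common marginal $P_X$. Suppose that their targets satisfy $\|F_A-F_{A'}\|_{2,P_X}^2\ge\Delta$ for $A\ne A'$. Let $P_A$ have density $1+D_A$ with respect to a law $P_0$. Suppose that every nonempty $\mathcal E\subseteq\mathcal A$ with*
$$\frac1{|\mathcal E|^2}\sum_{A,A'\in\mathcal E}|\mathbb E_0D_AD_{A'}|>\frac1{2n}\tag{9}$$
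*has $|\mathcal E|\le\epsilon|\mathcal A|$. Then an SQ estimator with $q$ queries has risk at least $(1-q\epsilon-1/|\mathcal A|)\Delta/4$ for some $A$ and some valid oracle.*

*Proof.* Fix a query $\phi$ with means $e_0$ and $e_A$, and put $t_A:=|e_A-e_0|$. Let $\mathcal E$ be the set of $A$ for which $e_0$ is not a valid answer. For $A\in\mathcal E$, we have $t_A>1/n$ and $nt_A^2>e_A(1-e_A)$. Hence
$$\mathrm{Var}_0\,\phi\le e_0(1-e_0)\le e_A(1-e_A)+t_A<2nt_A^2.$$
Also $t_A=|\mathbb E_0(\phi-e_0)D_A|$. If $\mathcal E$ is nonempty, average these identities with the appropriate signs and apply the Cauchy–Schwarz inequality. This gives (9), so $|\mathcal E|\le\epsilon|\mathcal A|$.

Let the oracle answer $e_0$ whenever this is valid. Fix the random seed, and consider the run in which every answer is $e_0$. It is the actual run for all but a fraction $q\epsilon$ of the sets $A$. Its output has squared error below $\Delta/4$ for at most one $A$. Averaging over $A$ and the seed proves the claim. ∎

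### E.2 Proof of Theorem 4.1

In both parts $m=\ell^{1+o(1)}$, so $V\ge r_1+m$ for large $n$.

**Part (i).** Put
$$k:=\Big\lceil\frac{(1+\eta)\ell}2\Big\rceil+1,\qquad t:=\lceil\log\log\ell\rceil,\qquad m:=k2^t.$$
Split $[m]$ into $k$ groups of size $2^t$. Let $\mathcal A$ consist of the sets with one element in each group.

Apply Lemma 4.3 with $w=0$ and $G(0)=1$. Then $F_A=\lambda I_A$, where $I_A:=\prod_{i\in A}(1-z_i)$. Since $\alpha<\rho$,
$$\log(1/\lambda)=\ell^{\alpha/\rho+o(1)}=o(\ell).$$
Distinct targets have squared distance at least $\Delta:=\lambda^22^{-k}=n^{-(1+\eta)/2-o(1)}$.

Under $P_0$, let $Y\sim\mathcal N(0,\sigma^2)$ be independent of $X$. Then
$$D_A=I_A\big(e^{\lambda Y/\sigma^2-\lambda^2/(2\sigma^2)}-1\big),\qquad \mathbb E_0D_AD_{A'}=(e^{\lambda^2/\sigma^2}-1)\,4^{-k}2^{|A\cap A'|}.$$
The first factor is at most 1 for large $n$, because $\lambda\to0$.

For fixed $A$ and uniform $A'\in\mathcal A$, the overlap is binomial with parameters $k$ and $2^{-t}$. Hence $\mathbb E\,2^{t|A\cap A'|}\le2^k$. By Jensen's inequality,
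$$\frac1{|\mathcal E|}\sum_{A'\in\mathcal E}2^{|A\cap A'|}\le\Big(\frac{2^k|\mathcal A|}{|\mathcal E|}\Big)^{1/t}.$$
Since $4^k\ge4n^{1+\eta}$, condition (9) forces $|\mathcal E|/|\mathcal A|\le2^kn^{-\eta t}$. This is eventually smaller than every fixed power of $1/n$, because $t\to\infty$. Lemma E.1 gives risk at least $\Delta/8\ge n^{-1/2-\eta}$.

**Part (ii).** Take $m=w=\lceil\ell\log\ell\rceil$ and $G(t)=(-1)^t$. Let $\mathcal A$ consist of all subsets of $[m]$. Then $F_A=\lambda\chi_A$, with $\log(1/\lambda)=\ell^{\alpha/\kappa+o(1)}$, and $\Delta=2\lambda^2$.

Under $P_0$, let $Y$ be independent of $X$, with law $\frac12\mathcal N(\lambda,\sigma^2)+\frac12\mathcal N(-\lambda,\sigma^2)$. The functions $D_A=\chi_A(z)\tanh(\lambda Y/\sigma^2)$ are orthogonal and have norm at most 1. Thus (9) forces $|\mathcal E|<2n$, whereas $|\mathcal A|\ge n^{\log\ell}$. Lemma E.1 gives risk at least $\lambda^2/4\ge\exp(-\ell^\nu)$. ∎

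### E.3 Proof of Theorem 4.2

Suppose that such an estimator exists. Choose $\theta<1$ with $\theta\nu>\alpha/\kappa$. Given an LPN instance of dimension $m$, put $n:=2^{\lceil m^\theta\rceil}$. Apply Lemma 4.3 with $w=m$, $G(t)=(-1)^t$ and $V=r_1+m\le\mathrm{polylog}\,n$. Then $\log(1/\lambda)=m^{\alpha/\kappa+o(1)}$. The map $X(z)$ is explicit and does not depend on $A$.

We convert binary noise into Gaussian noise, in the spirit of Ma & Wu (2015). Given an LPN sample $(z,y)$, draw $U:=|\lambda+\xi|$ with fresh $\xi\sim\mathcal N(0,\sigma^2)$. Draw a sign $S$ with conditional mean
$$y\min\{1,2\tanh(\lambda U/\sigma^2)\},$$
and output $(X(z),SU)$. Since $\mathbb E[y\mid z]=\chi_A(z)/2$,
$$\mathbb E[S\mid z,U]=\chi_A(z)\min\{\tfrac12,\tanh(\lambda U/\sigma^2)\}.$$

For a true response $Y\sim\mathcal N(\lambda\chi_A(z),\sigma^2)$, the magnitude $|Y|$ has the law of $U$. Its sign has conditional mean $\chi_A(z)\tanh(\lambda|Y|/\sigma^2)$. The two laws can therefore differ only where $U>\sigma^2/(2\lambda)$. For $n$ samples, their total variation distance is at most $n\exp(-\Omega(\lambda^{-2}))=o(1)$.

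On true samples, the risk is $O(\exp(-m^{\theta\nu}))=o(\lambda^2)$. Apply Markov's inequality and transfer the conclusion to the simulated samples. With probability $1-o(1)$, the function $\hat\chi(z):=\operatorname{sign}\hat F(X(z))$ equals $\chi_A(z)$ on at least $9/10$ of the cube.

Let $z^{\oplus i}$ be $z$ with bit $i$ flipped. For uniform $z$, the product $\hat\chi(z)\hat\chi(z^{\oplus i})$ equals $(-1)^{\mathbf 1[i\in A]}$ with probability at least $4/5$. A majority of $O(\log m)$ trials for each $i$ recovers $A$ with probability $1-o(1)$.

The total time is $2^{O(m^\theta)}$, which contradicts the hypothesis. ∎
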